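# Sharp Identification of Brier-Risk Contrasts From a Single Sensitivity Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A hospital with no follow-up data of its own can only bound the difference in accuracy between two survival models. Choi, Kim and Kim (2026) found the sharp identified set for the fixed-horizon Brier-risk difference when the conditional log-odds of survival may shift by a bounded, profile-dependent amount. Their proof converts shifts to probabilities, optimizes, mixes the optimizers, and converts the mixtures back. We prove the same theorem, with no added assumption, from one derivative. Orienting each patient's shift by the sign of the difference between the two predictions gives a single nondecreasing curve. Its monotonicity yields the bounds, and its continuity yields their sharpness. The same curve delivers their non-identification result, their robustness values, and their scalar-shift diagnostic. An analyst can therefore read the identified sets at all sensitivity levels from one function of one variable.

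## 1. Introduction

Suppose a hospital must choose between an established survival model and a new one before its own patients have been followed long enough to score either. Outcomes from another institution are informative only under a limit on how much the two populations differ. Choi, Kim and Kim (2026), henceforth CKK, place this limit on the conditional log-odds of survival. Their main result, Theorem 1 of their paper, gives exactly the set of Brier-risk differences that the limit permits.

Closely related bounds appear in other settings. Rambachan, Coston and Kennedy (2022, Lemma 2.1) give endpoints of the same form for performance measures that are affine in a selectively observed binary outcome. The advantage of bounding a difference directly has been established for decision policies (Guerdan et al., 2024) and for integrated Brier scores under dependent censoring (Komiyama and Matsuda, 2026). Steingrimsson et al. (2024) instead vary a single exponential-tilt parameter, which produces a sensitivity curve. Locating a worst case by pushing every log-odds to its limit in the unfavorable direction is familiar from observational studies (Rosenbaum, 2002).

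The customary way to prove sharpness is to find two extreme laws and mix them (Manski, 2003). CKK follow this route. Their model constrains log-odds, whereas mixing acts on probabilities, so the argument changes scale twice and builds a separate family of mixtures for each sensitivity level. This construction is unnecessary: every interior point of the identified set is already an endpoint at a smaller sensitivity level.

We make three contributions. First, we turn this observation into a short proof of the full theorem, including attainment by event-time laws. Second, the proof shows that one scalar family of shifts generates every identified set. Third, we recover the remaining identification results of CKK in a few lines each. The theorem and its sign rule are due to CKK, and exponential tilting is standard. Our contribution is the use of one signed tilt for both the bounds and their sharpness. The proofs invoke none of the works cited above.

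## 2. Methods

### 2.1. Predictors and estimand

Let $X$ denote patient covariates, $T^*$ an event time, and $Y=\mathbf 1(T^*>\tau)$ survival past a horizon $\tau>0$. A reference predictor $q_0$ and a candidate $q_1$ are fixed measurable functions, with values in $[0,1]$, of a summary $Z=Z(X)$. This covers the summary used by CKK, which consists of the two predictions and optional clinical variables.

Throughout, $E$ and $P$ refer to the target population, and we omit the argument $Z$ when no confusion results. The estimand is

$$\Delta R=E\{(Y-q_1)^2\}-E\{(Y-q_0)^2\}=E(a-2bY),$$

where $a=q_1^2-q_0^2$ and $b=q_1-q_0$. The source law and the target law of $X$ are treated as known. Target outcomes are unobserved.

### 2.2. Sensitivity model and compatible laws

Let $m_S(z)$ be the source probability that $Y=1$ given $Z=z$. Shifting its log-odds by $\eta$ gives

$$\psi(z,\eta)=\frac{m_S(z)e^{\eta}}{1-m_S(z)+m_S(z)e^{\eta}}.$$

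This equals $\operatorname{expit}\{\operatorname{logit}m_S(z)+\eta\}$ when $0<m_S(z)<1$, and it remains defined when $m_S(z)$ is $0$ or $1$.

Fix $\gamma\ge0$. A law of $(X,T^*)$ is *compatible* if $X$ has its known target distribution and

$$P(Y=1\mid Z)=\psi\{Z,\delta(Z)\}\quad\text{almost surely}$$

for some measurable shift $\delta$ with $|\delta|\le\gamma$. The identified set $\mathcal I_\gamma$ is the set of values of $\Delta R$ under compatible laws.

### 2.3. Sharp identification along one curve

Write $m_\pm(z)=\psi(z,\pm\gamma)$. The endpoints of CKK are

$$L_\gamma=E(a-2b\,m_L^*),\qquad U_\gamma=E(a-2b\,m_U^*),$$

where $(m_L^*,m_U^*)$ equals $(m_+,m_-)$ if $b\ge0$ and $(m_-,m_+)$ if $b<0$.

Let $s=1$ where $b\ge0$ and $s=-1$ elsewhere. For real $t$, define the *signed tilt* and its contrast by

$$p_t(z)=\psi\{z,-t\,s(z)\},\qquad F(t)=E(a-2b\,p_t).$$

Neither depends on $\gamma$. By definition $p_{-\gamma}=m_L^*$ and $p_\gamma=m_U^*$, so

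$$L_\gamma=F(-\gamma),\qquad U_\gamma=F(\gamma).\tag{1}$$

**Theorem 1 (Sharp identified set).** For every $\gamma\ge0$,

$$\mathcal I_\gamma=[L_\gamma,U_\gamma]=\{F(t):|t|\le\gamma\}.$$

Each value is attained by a compatible law with a positive, continuously distributed event time.

The first equality is the theorem of CKK, and the second is the reason it holds. Increasing $t$ moves every patient's conditional loss difference continuously in favor of the reference. No admissible shift can therefore pass the extremes $t=\pm\gamma$, and no value between them is skipped. Web Appendix A.1 contains the complete proof.

**Remark (a scalar tilt of a relabeled outcome).** Let $D=1-Y$ where $b\ge0$ and $D=Y$ elsewhere. Wherever the predictions differ, $D$ indicates that the reference has the smaller squared error. Tilting the source conditional law given $Z$ by $e^{tD}$ produces $p_t$. Thus $F$ is a sensitivity curve of the type used by Steingrimsson et al. (2024), with $D$ in place of $Y$. In particular, requiring $|\delta|$ to be the same for all profiles would leave $\mathcal I_\gamma$ unchanged. Only the freedom to vary its sign matters.

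### 2.4. Direct and separate widths

Let $\mathcal I_\gamma^{\rm sep}$ consist of all differences $r_1-r_0$, where $r_j$ ranges over the identified set of the Brier risk of $q_j$. Denote its width by $W_{\rm sep}$ and the width of $\mathcal I_\gamma$ by $W_{\rm dir}$. Put $d=m_+-m_-$, and let $\rho(z)$ be the distance from $1/2$ to the segment joining $q_0(z)$ and $q_1(z)$.

**Proposition 1 (Cost of separate bounds).** We have $\mathcal I_\gamma\subseteq\mathcal I_\gamma^{\rm sep}$, and

$$W_{\rm dir}=2E(|b|\,d),\qquad W_{\rm sep}=E\{(|1-2q_0|+|1-2q_1|)\,d\}=W_{\rm dir}+4E(\rho\,d).$$

The widths differ if and only if $P\{(q_0-\tfrac12)(q_1-\tfrac12)>0,\ d>0\}>0$.

This is Proposition 2 of CKK. The constant predictor $1/2$ has a known risk, so bounding one model's risk amounts to comparing that model with $1/2$. Separate bounding travels from $q_0$ to $q_1$ by way of $1/2$, and the excess width is the length of the detour (Web Appendix A.2).

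### 2.5. Robustness values and the scalar-shift diagnostic

CKK define the robustness values $\gamma^*_{\rm cand}=\sup\{\gamma\ge0:U_\gamma<0\}$ and $\gamma^*_{\rm ref}=\sup\{\gamma\ge0:L_\gamma>0\}$, with $\sup\varnothing=0$. They also study the width $W_{\rm scal}$ of the range of $\Delta R$ over constant shifts $\delta\equiv\eta$ with $|\eta|\le\gamma$. Put $w=m_S(1-m_S)$.

**Proposition 2 (Reading the curve).**

(i) Both endpoints are continuous in $\gamma$, with $L_\gamma$ nonincreasing and $U_\gamma$ nondecreasing.

(ii) Suppose $0<m_S<1$ almost surely and $P(b\ne0)>0$. Then $F$ has exactly one zero $t_0$, and

$$\gamma^*_{\rm cand}=\max(t_0,0),\qquad \gamma^*_{\rm ref}=\max(-t_0,0).$$

For $\gamma>|t_0|$, the identified set contains values of both signs.

(iii) If $E(|b|w)>0$, then $W_{\rm scal}/W_{\rm dir}\to|E(bw)|/E(|b|w)$ as $\gamma\downarrow0$.

Parts (i) and (ii) recover Propositions 3 and 1 of CKK and add uniqueness of the crossing. The limit in (iii) is their diagnostic $\kappa$, seen here as a ratio of two slopes at zero. The proof is in Web Appendix A.3.

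## 3. Discussion

The original proof is already elementary, so the simplification lies in how much has to be constructed and checked. Table 1 compares the two arguments.

**Table 1.** Steps in the two proofs of the sharp identified set

| Task | CKK, Web Appendix A.2 | Present proof |
|---|---|---|
| Describe the admissible laws | Pass from shifts to a probability band | Use the shifts as given |
| Bound the contrast | Maximize and minimize at each profile | The derivative in (2) is nonnegative |
| Attain the endpoints | Verify the two optimizers | No separate step |
| Attain the remaining values | Introduce mixtures of the optimizers | The same derivative is bounded |
| Check the model constraint | Convert the mixtures back to log-odds | The shift is $-ts$ by definition |

Our monotonicity step expresses the same sign observation as the corner rule of CKK. What disappears is the second family of laws, the use of convexity, and the passage between scales. In exchange we use the intermediate value theorem and the continuity of the endpoints, which CKK prove separately for their robustness values.

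The mixture argument can itself be shortened by letting the mixing weight depend on the profile, as is done for interval data (Beresteanu, Molchanov and Molinari, 2012). That version still changes scale and still needs a new family for each $\gamma$. It also does not give the second equality in Theorem 1, because the log-odds shift of a mixture generally varies in magnitude across profiles.

We have addressed identification only. The bootstrap result of CKK (their Theorem 2) concerns estimation of the endpoints under further regularity conditions, and we neither use nor reprove it.

## Web Appendix A. Proofs

### Web Appendix A.1. Proof of Theorem 1 (Sharp Identified Set)

Put $h(z,t)=a(z)-2b(z)p_t(z)$, so that $F(t)=E\,h(Z,t)$. Since $\partial_\eta\psi=\psi(1-\psi)$ and $bs=|b|\le1$,

$$\partial_t h=2|b|\,p_t(1-p_t)\in[0,\tfrac12].\tag{2}$$

Under a compatible law with shift $\delta$, conditioning on $Z$ gives

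$$\Delta R=E\{a-2b\,\psi(Z,\delta)\}=E\,h(Z,-s\delta).$$

Because $h$ is nondecreasing in $t$ and $|s\delta|\le\gamma$, this value lies in $[F(-\gamma),F(\gamma)]$, which is $[L_\gamma,U_\gamma]$ by (1).

Conversely, (2) makes $F$ nondecreasing and Lipschitz, so it maps $[-\gamma,\gamma]$ onto that interval. Given $|t|\le\gamma$, draw $X$ from its target law, draw $V$ independently and uniformly from $(0,1)$, and set

$$T^*=\tau\{1+p_t(Z)-V\}.$$

This time is positive and continuously distributed, and $P(T^*>\tau\mid Z)=p_t(Z)$. The law is therefore compatible, with shift $-ts$, and its contrast is $F(t)$. $\square$

### Web Appendix A.2. Proof of Proposition 1 (Cost of Separate Bounds)

Under any compatible law each risk lies in its own identified set, which gives the inclusion. By Theorem 1,

$$W_{\rm dir}=2E\{b(m_L^*-m_U^*)\}=2E(|b|\,d).$$

The constant predictor $1/2$ has risk $1/4$ under every law. Apply Theorem 1 and the last display to the pair $(1/2,q_j)$, keeping $Z$ and $m_S$ unchanged. The risk of $q_j$ then ranges over an interval of width $2E(|q_j-\tfrac12|\,d)$, and $W_{\rm sep}$ is the sum of these two widths. Finally,

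$$|q_0-\tfrac12|+|q_1-\tfrac12|=|b|+2\rho,$$

where $\rho=\min_j|q_j-\tfrac12|>0$ if both predictions lie strictly on the same side of $1/2$, and $\rho=0$ otherwise. Multiplying by $2d\ge0$ and taking expectations gives the width identity and the strictness criterion. $\square$

### Web Appendix A.3. Proof of Proposition 2 (Reading the Curve)

**(i)** This follows from (1), since $F$ is continuous and nondecreasing.

**(ii)** The bound in (2) permits differentiation under the expectation, so

$$F'(t)=2E\{|b|\,p_t(1-p_t)\}.$$

Under the hypotheses this is positive. Write $h=2b(c-p_t)$ with $c=(q_0+q_1)/2$, and note that $0<c<1$ wherever $b\ne0$. As $t\to\infty$, $p_t$ tends to $0$ where $b>0$ and to $1$ where $b<0$. Hence $h$ has a positive limit almost everywhere on $\{b\ne0\}$. As $t\to-\infty$, the limits of $p_t$ are exchanged and the limit of $h$ on that set is negative. Elsewhere $h=0$.

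By bounded convergence, $F$ takes both signs. Being continuous and strictly increasing, it has a unique zero $t_0$. By (1), $U_\gamma<0$ exactly when $\gamma<t_0$, and $L_\gamma>0$ exactly when $\gamma<-t_0$. This gives the robustness values. If $\gamma>|t_0|$, then $L_\gamma<0<U_\gamma$.

**(iii)** The constant shift $\eta$ has contrast $G(\eta)=E\{a-2b\,\psi(Z,\eta)\}$. Differentiation as above gives $G'(0)=-2E(bw)$ and $F'(0)=2E(|b|w)$. If a function $f$ is differentiable at zero, its range over $[-\gamma,\gamma]$ has width $2\gamma|f'(0)|+o(\gamma)$. Applying this to $G$ and $F$ yields

$$\frac{W_{\rm scal}}{W_{\rm dir}}\longrightarrow\frac{|G'(0)|}{F'(0)}=\frac{|E(bw)|}{E(|b|w)}.\qquad\square$$
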